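\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\argmin}{\operatorname*{arg\,min}}

\title{A Last-Violation Proof of Aggregate Fairness\\ for Online Primal-Dual Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Troxell, Roemer, and Mont\'ufar showed that a primal-dual inference rule keeps the long-run average fairness gap of a prediction stream within a prescribed tolerance, however small the batches are. Their proof tracks the growth of the dual variable with a quadratic potential and then sums by parts. In this work, we prove the theorem in three displayed lines by cutting the stream at the last batch whose violation exceeds a level $\delta$. The dual variable needs to be bounded only at that batch, where the bound is immediate from the primal update. The proof needs no additional assumptions and gives the same $O(T^{-1/4})$ rate with explicit constants. We also show that this rate is sharp for general affine statistics, and that the same cut improves it to $O(T^{-1/2})$ for differences of group means.
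\end{abstract}

\section{Introduction}

\subsection{Motivation}
A deployed model often scores only a few individuals at a time. Requiring parity between groups inside each such batch can erase much of the information in the scores, so it is natural to ask for parity on average over time. \citet{troxell} give an inference algorithm for this purpose. Its guarantee, their Theorem~3.2, is the main theoretical result of that paper and the subject of this one. The guarantee is deterministic and makes no distributional assumption on the stream. Since it may serve as a certificate of compliance, it is useful to have a proof that can be checked at a glance and a bound that can be evaluated at a finite horizon.

\subsection{Background}

\textbf{Quadratic Drift.}
The dual variable of a long-run constraint can be viewed as a queue of past violations. In the drift-plus-penalty method, one bounds the total violation by the length of this queue, and bounds the length by squaring the update and summing \citep[see][]{neely}. The only earlier proof of the fairness theorem that we know of \citep[Appendix~H.2]{troxell} follows this pattern. It squares the dual update, estimates $\sum 1/t$ and $\sum 1/\sqrt t$ to obtain $\lambda_{T+1}=O(T^{1/4})$, and returns to the violations through summation by parts.

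\medskip\noindent
\textbf{Saturation Arguments.}
Shorter proofs are available when a sufficiently large control variable forces the violation to be nonpositive. This mechanism underlies online conformal prediction and risk control \citep{gibbs,feldman,decay}, and \citet{wu} assume it in their analysis of a fairness penalty for recommenders. The version closest to our argument is the induction for error integrators of \citet[Proposition~2]{pid}. These results do not apply directly here: the dual variable can diverge while every batch still violates the constraint (Theorem~\ref{thm:sharp}).

\medskip\noindent
\textbf{Last-Passage Decompositions.}
Cutting a trajectory at the last time some event occurs is a classical device in the sample-path analysis of queues \citep{loynes,eltaha}. We borrow this device.

\subsection{Goals for a Simpler Analysis}\label{sect:goals}
We look for a proof with three properties: (G1) Full Strength: the original conclusion and rate, under the assumptions of the original proof; (G2) No Growth Analysis: no quadratic potential, series estimate, or summation by parts; (G3) Self-Containment: nothing is used beyond the hypotheses and the two update rules.

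The quadratic drift proof meets (G1) and (G3). Saturation arguments can meet (G2) and (G3), but their extra hypothesis rules out (G1). Appendix~\ref{app:compare} compares our proof with the original one.

\subsection{Contributions}
\begin{enumerate}
\item We give a proof meeting (G1)--(G3). Its first two inequalities also occur in \citet{troxell}, and the second is the usual virtual queue bound. What we add is the observation that applying both at a single batch, the last one with violation above $\delta$, finishes the proof.
\item We address the question of faster rates raised in \citet[Appendix~H.2]{troxell}. For their algorithm, the rate cannot be improved for general affine statistics, but it improves to $O(T^{-1/2})$ for group means.
\item We show that the boundedness of the predictions, which the original proof assumes but the original statement omits, cannot be dropped.
\end{enumerate}

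\section{The Fairness Constraint}
At time $t=1,2,\dots$, a batch of $n_t\ge1$ observations arrives and a trained model produces raw predictions $z_t\in\mathbb R^{n_t}$. Each of two groups has an affine statistic $\mathcal F_{t,i}\colon\mathbb R^{n_t}\to\mathbb R$, $i\in\{0,1\}$, whose coefficients may depend on the data in the batch. For a tolerance $\epsilon>0$, the gap and the weighted violation of a prediction vector $y$ are
\[
v_t(y)=|\mathcal F_{t,0}(y)-\mathcal F_{t,1}(y)|,
\qquad
w_t(y)=n_t\bigl(v_t(y)-\epsilon\bigr).
\]
Let $\hat y_t$ denote the released predictions, and write $\hat w_t=w_t(\hat y_t)$ and $N_T=\sum_{t\le T}n_t\ge T$. The quantity to be controlled is the sample-weighted average gap
\begin{equation}\label{eq:avg}
\bar v_T:=\frac1{N_T}\sum_{t=1}^T n_t\,v_t(\hat y_t)
=\epsilon+\frac1{N_T}\sum_{t=1}^T\hat w_t .
\end{equation}
All norms are Euclidean.

\section{Algorithm and Aggregate Guarantee}
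In the small-batch regime, Algorithm~1 of \citet{troxell} fixes $\eta>0$, sets $\eta_t=\eta/\sqrt t$ and $\lambda_1=0$, and iterates
\begin{align}
\textbf{Primal update:}\qquad
\hat y_t&=\argmin_{y\in\mathbb R^{n_t}}\ \bigl\{\|y-z_t\|^2+\lambda_t w_t(y)\bigr\},\label{eq:primal}\\
\textbf{Dual update:}\qquad
\lambda_{t+1}&=\max\{0,\ \lambda_t+\eta_t\hat w_t\}.\label{eq:dual}
\end{align}
Writing the penalty as $\lambda_tn_tv_t(y)$ changes the objective only by a constant. The objective is continuous and strongly convex, so it has a unique minimizer.

\begin{theorem}[Aggregate Fairness at Every Horizon]\label{thm:main}
Let $D,W>0$. Suppose that for each $t\le T$ there is a vector $\tilde y_t$ with $w_t(\tilde y_t)\le0$ and $\|\tilde y_t-z_t\|\le D$, and that $\hat w_t\le W$. Then
\begin{equation}\label{eq:main}
\sum_{t=1}^T\hat w_t\le W+\frac{2D}{\sqrt\eta}\,T^{3/4},
\qquad\text{and hence}\qquad
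\bar v_T\le\epsilon+\frac WT+\frac{2D}{\sqrt\eta}\,T^{-1/4}.
\end{equation}
In particular, if the hypotheses hold for all $t$, then $\limsup_{T\to\infty}\bar v_T\le\epsilon$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. The idea is that a batch with violation above $\delta$ can occur only while the dual variable is at most $D^2/\delta$, and a small dual variable certifies that the total violation so far is small. After the last such batch, each violation is at most $\delta$ by definition.

The final assertion is Theorem~3.2 of \citet{troxell}. Their statement lists the feasibility assumption, and their proof additionally assumes that $\|\tilde y_t-z_t\|\le D$, $v_t(\hat y_t)\le V$, and $n_t\le B$ for all $t$. These give our hypotheses with $W=BV$. Feasibility alone is not enough, as Theorem~\ref{thm:sharp} shows. Their statement also names a convex loss $\ell_t$, which enters neither the updates nor the conclusion, so we omit it.

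Theorem~\ref{thm:main} also covers two details of the original pseudocode:
\begin{itemize}
\item Batches that reach a size threshold are projected onto $\{v_t\le\epsilon\}$ and change neither the dual variable nor the step counter. They have $\hat w_t\le0$, and deleting them leaves a run of \eqref{eq:primal}--\eqref{eq:dual} of length at most $T$. The first bound in \eqref{eq:main} increases with $T$, so both bounds hold for the whole stream.
\item The primal penalty there has weight $b_{\mathrm{infer}}$. We read this as $n_t$, as the original proof does. If it is read as $\max_k n_k$, the penalty in \eqref{eq:primal} is multiplied by some $\rho_t\ge1$. The only use of \eqref{eq:primal}, inequality \eqref{eq:one} below, then holds with $D^2/\rho_t\le D^2$ on the right.
\end{itemize}

\section{Properties of the Convergence Rate}
\citet{troxell} consider conditional parity, equalized residuals, and equalized odds, all in expectation. On a batch in which both groups are represented, each such constraint compares two sample means, up to an additive constant. For these statistics, the cut can be made at $\delta=0$.

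\begin{corollary}[Faster Rate for Group Means]\label{cor:means}
Suppose that
\[
\mathcal F_{t,i}(y)=c_{t,i}+\frac1{|G_{t,i}|}\sum_{j\in G_{t,i}}y_j ,
\]
where $c_{t,i}\in\mathbb R$ and $G_{t,0},G_{t,1}$ are disjoint nonempty subsets of $\{1,\dots,n_t\}$. If $v_t(z_t)\le U$ and $n_t\le B$ for all $t\le T$, then
\[
\bar v_T\le\epsilon+\frac{BU}{T}+\frac{U}{2\eta}\,T^{-1/2}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:means}. For example, if the criterion is mean parity and the raw scores lie in $[0,1]$, one may take $U=1$. The next result shows that no such improvement holds for all affine statistics, and that some restriction on the raw predictions is needed even for group means.

\begin{theorem}[Sharpness and the Need for Boundedness]\label{thm:sharp}
For every $\epsilon,\eta>0$, each of the following occurs on some stream with $n_t=2$, $w_t(0)=0$, and $0<\hat w_t\le4$ for all $t$:
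\begin{enumerate}
\item \textbf{Slow convergence:} The raw predictions are bounded, $\lambda_t\to\infty$, and $\bar v_T\ge\epsilon+2T^{-1/4}$ for all $T$.
\item \textbf{Persistent violation:} The statistics have the form in Corollary~\ref{cor:means}, $\|z_t\|=O(\sqrt t)$, and $\bar v_T=\epsilon+2$ for all $T$.
\end{enumerate}
\end{theorem}

One construction gives both parts (Appendix~\ref{app:sharp}). The first stream satisfies the hypotheses of Theorem~\ref{thm:main} with $\tilde y_t=0$, so the short proof loses nothing in the exponent of $T$.

\section{Conclusion}
The aggregate fairness guarantee for primal-dual inference follows from inspecting one batch. The argument uses neither convexity nor differentiability once a minimizer in \eqref{eq:primal} exists, and it applies to any positive nonincreasing step sizes with $T\eta_T\to\infty$. Like the original theorem, it concerns a single dual variable. With several dual variables, Step~1 bounds only a weighted sum of violations, and it would be interesting to find an equally short argument for that case.

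\section*{Impact Statement}
This work is theoretical and leaves the algorithm unchanged. Explicit constants may help in auditing a system over a finite period. The quantity $\bar v_T$ averages within-batch gaps, and it should not be mistaken for the gap between pooled groups, which can be larger when group proportions vary across batches.

\appendix

\section{Comparison of Proofs}\label{app:compare}
Table~\ref{tab:compare} lists the ingredients of the two proofs, in light of the goals of Section~\ref{sect:goals}.

\begin{table}[ht]
\centering
\small
\caption{Ingredients of the two proofs of the aggregate fairness theorem.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
\textbf{Ingredient} & \textbf{\citet{troxell}} & \textbf{This work}\\
\midrule
Comparison with a feasible point & Yes & Yes\\
Quadratic potential $\lambda_t^2$ & Yes & No\\
Estimates of $\sum1/t$ and $\sum1/\sqrt t$ & Yes & No\\
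Growth rate of $\lambda_t$ & Yes & No\\
Cut at one batch & No & Yes\\
Passage from $\lambda_t$ to the violations & Summation by parts & Telescoping\\
Bound required on $\hat w_t$ & Two-sided & Upper only\\
\midrule
Resulting bound on $\sum_{t\le T}\hat w_t$ & $O(T^{3/4})$ & $W+2DT^{3/4}/\sqrt\eta$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\textbf{Step 1: Compare with the feasible point.}
Since $\hat y_t$ minimizes \eqref{eq:primal} and $\lambda_t\ge0$,
\begin{equation}\label{eq:one}
\lambda_t\hat w_t
\le\|\hat y_t-z_t\|^2+\lambda_t\hat w_t
\le\|\tilde y_t-z_t\|^2+\lambda_tw_t(\tilde y_t)
\le D^2 .
\end{equation}

\noindent\textbf{Step 2: Telescope.}
By \eqref{eq:dual}, $\hat w_t\le(\lambda_{t+1}-\lambda_t)/\eta_t$. Since $\eta_{t+1}\le\eta_t$, $\lambda_{t+1}\ge0$, and $\lambda_1=0$, for every $s\ge1$
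\begin{equation}\label{eq:two}
\sum_{t<s}\hat w_t
\le\sum_{t<s}\Bigl(\frac{\lambda_{t+1}}{\eta_{t+1}}-\frac{\lambda_t}{\eta_t}\Bigr)
=\frac{\lambda_s}{\eta_s}.
\end{equation}

\noindent\textbf{Step 3: Cut at the last large violation.}
Fix $\delta>0$, and let $s\le T$ be the last index with $\hat w_s>\delta$. Then $\lambda_s\le D^2/\delta$ by \eqref{eq:one}, so \eqref{eq:two} and $\eta_s\ge\eta_T$ give
\begin{equation}\label{eq:three}
\sum_{t=1}^T\hat w_t
=\sum_{t<s}\hat w_t+\hat w_s+\sum_{s<t\le T}\hat w_t
\le\frac{D^2}{\delta\eta_T}+W+\delta T .
\end{equation}
If there is no such index, the sum is at most $\delta T$ and the same bound holds. For $\delta=D/\sqrt{T\eta_T}$, the right side equals $W+2D\sqrt{T/\eta_T}=W+2DT^{3/4}/\sqrt\eta$. The claims about $\bar v_T$ follow from \eqref{eq:avg} and $N_T\ge T$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:means}}\label{app:means}
\begin{proof}
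Let $s\le T$ be the last index with $\hat w_s>0$. If there is none, then $\bar v_T\le\epsilon$ and we are done. Write $v_s(y)=|a^\top y+c|$, where $a$ has entries $\pm1/|G_{s,0}|$ on $G_{s,0}$, entries $\mp1/|G_{s,1}|$ on $G_{s,1}$, and zeros elsewhere. Since $v_s(\hat y_s)>\epsilon>0$, we may choose the sign of $(a,c)$ so that $a^\top\hat y_s+c>0$. The two groups are disjoint, so
\[
n_s\|a\|^2\ge\bigl(|G_{s,0}|+|G_{s,1}|\bigr)\Bigl(\frac1{|G_{s,0}|}+\frac1{|G_{s,1}|}\Bigr)\ge4 .
\]
The objective in \eqref{eq:primal} is differentiable at $\hat y_s$, and setting its gradient to zero gives $z_s=\hat y_s+\frac12\lambda_sn_sa$. Therefore
\[
U\ge v_s(z_s)=v_s(\hat y_s)+\tfrac12\lambda_sn_s\|a\|^2\ge v_s(\hat y_s)+2\lambda_s .
\]
Thus $\lambda_s\le U/2$ and $\hat w_s\le BU$. Inequality \eqref{eq:two} uses only the dual update, and $\hat w_t\le0$ for $s<t\le T$. Hence
\[
\sum_{t=1}^T\hat w_t\le\frac{\lambda_s}{\eta_s}+\hat w_s\le\frac{U\sqrt T}{2\eta}+BU ,
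\]
and \eqref{eq:avg} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\begin{proof}
\textbf{Step 1: A stream with constant output.}
Each batch contains one member of each group. Given numbers $\alpha_t\in(0,1]$, put $e=(1,-1)^\top$ and
\[
\mathcal F_{t,0}(y)=\alpha_ty_1+\epsilon,\qquad
\mathcal F_{t,1}(y)=\alpha_ty_2,\qquad
L_t=4\eta\sum_{k<t}\frac{\alpha_k}{\sqrt k},\qquad
z_t=(1+\alpha_tL_t)\,e .
\]
Then $v_t(y)=|\alpha_te^\top y+\epsilon|$, so $w_t(0)=0$.

We show by induction that $\lambda_t=L_t$ and $\hat y_t=e$. We have $\lambda_1=L_1=0$. If $\lambda_t=L_t$, the strongly convex objective in \eqref{eq:primal} is differentiable at $e$, with gradient $2(e-z_t)+2L_t\alpha_te=0$. So $\hat y_t=e$ and $\hat w_t=4\alpha_t\in(0,4]$, and \eqref{eq:dual} gives $\lambda_{t+1}=L_{t+1}$. By \eqref{eq:avg},
\[
\bar v_T=\epsilon+\frac2T\sum_{t=1}^T\alpha_t .
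\]

\noindent\textbf{Step 2: Choose the coefficients.}
For part~1, take $\alpha_t=t^{-1/4}$. Then $L_t=4\eta\sum_{k<t}k^{-3/4}$ tends to infinity and is at most $16\eta t^{1/4}$. Hence $\|z_t\|\le\sqrt2\,(1+16\eta)$, while $\bar v_T\ge\epsilon+2T^{-1/4}$.

For part~2, take $\alpha_t=1$. The statistics are then the mean residuals of the two groups for the labels $(-\epsilon,0)$. We have $L_t\le8\eta\sqrt t$, so $\|z_t\|=O(\sqrt t)$, while $\bar v_T=\epsilon+2$.
\end{proof}

\end{document}
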